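# On the geometry of strong Nash equilibrium: A short proof for two agents and a correction for three or more

Claude

*Autonomous unpublished manuscript*

## Abstract

A *strong Nash equilibrium* (SNE) is a strategy profile that no coalition can abandon to the strict benefit of all its members. The central result of Gatti, Rocco and Sandholm says that the payoff vectors on the support of a mixed-strategy SNE lie on a line when there are 2 agents, and on a hyperplane when there are $n$. We give a short proof of the 2-agent statement for all finite games and all supports. It uses no Karush–Kuhn–Tucker conditions and no analysis of sub-bimatrices. The hyperplane statement is false for every $n\ge 3$, as we show with two actions per agent. We prove a weaker hyperplane statement and recover both conclusions that were drawn from the false one. First, almost every game has only pure-strategy SNEs, which is a known fact. Second, for any fixed number of agents, SNE finding takes smoothed polynomial time in the model of exact real arithmetic.

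## 1 Introduction

A Nash equilibrium (NE) is stable against deviations by single agents. Strong Nash equilibrium [Aumann, 1959] asks for stability against coalitions as well. A game may have no SNE, and deciding whether it has one is $\mathcal{NP}$-hard already with two agents [Conitzer and Sandholm, 2008]. With a constant number of agents, however, a given profile can be verified in polynomial time [Gatti et al., 2013b]. Pure-strategy SNEs are therefore easy to list, and one wants to know which games have other SNEs.

Gatti, Rocco and Sandholm [2013a] answered that, with two agents, the payoffs on the support must be aligned. They treat $2\times2$ games through the Karush–Kuhn–Tucker (KKT) conditions, sketch an argument for larger supports, and assert the extension to hyperplanes for $n$ agents. From this they infer that SNEs are generically pure and that SNE finding is in smoothed-$\mathcal P$.

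The closest later work is by Braggion et al. [2015; 2020]. In the 2015 version, the proof of the 2-agent theorem has four stages:

1. derive KKT conditions (Proposition 3.1);
2. show, by a five-step analysis of the multipliers, that apart from degenerate cases each agent is also indifferent among the *opponent's* actions (Lemma 3.1);
3. align each row and each column (Theorem 3.1, Step 1);
4. show through $2\times2$ sub-bimatrices that these lines agree (Step 2).

Our comparisons and numbering refer to that version, as we have not seen the full text of the journal version. Braggion et al. also prove the smoothed bound for two agents. For more agents they show that the geometry changes, since an SNE can give positive probability to a strictly Pareto dominated outcome. They prove generic purity by semialgebraic methods, extending Dubey [1986]. A related theorem obtains alignment from the assumption that *every* mixed profile is Pareto efficient [Adler et al., 2009]. Our proofs invoke none of these results.

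This paper makes the following contributions.

- We prove the 2-agent theorem, including the sign of the slope and without non-degeneracy assumptions (Theorem 3.1). The proof uses a perturbation of the kind found in stage 3 above. The new point is to apply it to an open set of mixed strategies instead of to pure ones, which makes stages 1, 2 and 4 unnecessary.
- We refute the hyperplane statement for every $n\ge3$ (Theorem 3.3) and prove a weaker one (Theorem 3.4).
- We derive generic purity (Theorem 4.2) and, for fixed $n$ and exact real arithmetic, smoothed polynomial time (Theorem 4.3). For $n\geq3$ we know of no earlier proof of the latter that avoids the false statement.

## 2 Preliminaries

A finite game consists of:

- a set of agents $N=\{1,\dots,n\}$, with $n\ge2$;
- a set $A_i$ of at most $m$ actions for each agent $i$;
- utilities $U=(U_1,\dots,U_n):A_1\times\dots\times A_n\to\mathbb R^n$.

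A strategy $x_i$ is a probability vector on $A_i$, and its support is denoted by $S_i$. For a profile $x=(x_1,\dots,x_n)$, we write $S=(S_1,\dots,S_n)$ for its support profile and $U(x)$ for the vector of expected utilities. Inequalities between vectors are meant in every coordinate.

A profile $x$ is an SNE if there are no nonempty $C\subseteq N$ and strategies $q_C=(q_j)_{j\in C}$ such that $U_j(q_C,x_{-C})>U_j(x)$ for all $j\in C$. As in [Gatti et al., 2013a], the deviators randomize independently.

Let $x$ be an SNE and $v=U(x)$. Taking $C=N$ gives *weak Pareto efficiency*: no profile $q$ has $U(q)>v$. Taking $C=\{i\}$ gives *indifference*:

$$U_i(a,x_{-i})=v_i\qquad\text{for all }a\in S_i. \tag{1}$$

Indeed, these numbers are at most $v_i$ and, with positive weights, average to $v_i$.

We write $P_{mix}(S)$ and $P_{cor}(S)$ for the Pareto frontiers of the payoff vectors attainable within $S$ by mixed and by correlated strategies.

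One more tool is needed from Theorem 3.4 on. For any profile $x$, the vector $U(x)\in\mathbb R^n$ is a convex combination of the vectors $U(a,x_{-j})$, $a\in S_j$. By Carathéodory's theorem, $n+1$ of them suffice. So $x_j$ can be replaced by a strategy on at most $n+1$ actions of $S_j$ without changing the payoff vector, and this can be done for one agent after another. We call this *support reduction*. Small supports are used in a similar way for verification in [Gatti et al., 2013b].

## 3 Characterization of mixed-strategy SNEs

We begin with two agents and then turn to larger games.

**Theorem 3.1.** *Let $(x,y)$ be an SNE of a finite 2-agent game, with supports $S_1,S_2$ and payoff vector $v$. Then the points $U(a,b)$, $(a,b)\in S_1\times S_2$, lie on one line through $v$, which is vertical or has non-positive slope.*

*Proof.* Delete the actions outside the supports, so that $x,y>0$. Let $F$ and $G$ be the matrices with entries $U_1(a,b)-v_1$ and $U_2(a,b)-v_2$. Indifference gives $Fy=0$ and $x^TG=0$. Positive rescaling preserves signs, so efficiency gives:

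$$\text{no vectors }p,q\ge0\text{ have both }p^TFq>0\text{ and }p^TGq>0. \tag{2}$$

If $F=0$, the points lie on a vertical line. Assume $F\ne0$, and put

$$X=\{p>0:\ p^TGy\ge0\},\qquad Y=\{q>0:\ x^TFq\ge0\}.$$

For $q\in Y$, the vectors $Fq$ and $Gq$ are linearly dependent. Otherwise some $w$ solves $w^TFq=w^TGq=1$. For small $\varepsilon>0$ the vector $p=x+\varepsilon w$ is then positive, with $p^TFq\ge\varepsilon$ and $p^TGq=\varepsilon$, contrary to (2). Symmetrically, $p^TF$ and $p^TG$ are linearly dependent for $p\in X$.

The sets $X\subseteq\mathbb R^{S_1}$ and $Y\subseteq\mathbb R^{S_2}$ have interior points, since they contain at least half of a small ball around $x$ and $y$, respectively. A nonzero polynomial cannot vanish on a nonempty open set. Hence there are open balls $X'\subseteq X$ and $Y'\subseteq Y$ with $p^TFq\ne0$ throughout $X'\times Y'$. On this product, the ratio

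$$\frac{p^TGq}{p^TFq}$$

does not depend on $p$, because $Gq$ is a multiple of $Fq$. It does not depend on $q$, because $p^TG$ is a multiple of $p^TF$. So it is a constant $r$. The polynomial $p^T(G-rF)q$ then vanishes on an open set, and thus $G=rF$.

Finally, $F\neq0$ and $Fy=0$ imply that $F$ has a positive entry, so $r\le0$ by (2). $\square$

Gatti et al. [2013a] also phrase the result in terms of Pareto frontiers. That form follows at once.

**Corollary 3.2.** *If a finite 2-agent game has an SNE with support profile $S$, then $P_{mix}(S)=P_{cor}(S)$.*

*Proof.* By Theorem 3.1, the payoffs of correlated strategies on $S$ form a segment, possibly a single point, whose ends are payoffs of pure profiles. The payoffs of mixed profiles on $S$ form a connected subset that contains both ends. The two sets are therefore equal, and so are their frontiers. $\square$

The proof of Theorem 3.1 also covers the *super strong* equilibria of Braggion et al., in which no deviation helps one agent without hurting the other. For these, it cannot happen that exactly one of $F,G$ is zero, since the other would have a positive entry. So the line can be taken with strictly negative slope.

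An example shows what is gained by working with mixed $p$ and $q$. Let

$$M=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad F=\begin{pmatrix}M&0\\0&M\end{pmatrix},\qquad G=-\begin{pmatrix}M&0\\0&2M\end{pmatrix}.$$

The uniform profile is an NE at which both payoff gradients vanish, so the KKT conditions hold. Every row and every column is aligned, yet the two blocks have different slopes. An argument about pure rows and columns needs a further step to exclude such games, because a zero entry carries no slope from its row to its column. On $X'\times Y'$ there are no zeros.

With more than two agents, neither the hyperplane statement nor the equality $P_{mix}(S)=P_{cor}(S)$ [Gatti et al., 2013a, Theorem 3.6] holds. That the 2-agent geometry breaks down was found by Braggion et al. [2015]. The following family is quick to check for every $n\geq 3$.

**Theorem 3.3.** *For every $n\ge3$ there is an $n$-agent game with two actions per agent and a full-support SNE such that the payoff vectors lie on no hyperplane and $P_{mix}(S)\ne P_{cor}(S)$.*

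*Proof.* Agent $i$ chooses $s_i\in\{-1,1\}$, and

$$U_1=-s_2s_3,\qquad U_2=-s_1s_3,\qquad U_3=-s_1s_2,\qquad U_i=s_1s_i\quad(i\ge4).$$

Expected utilities are given by the same formulas, with each $s_i$ replaced by its mean $t_i$. The uniform profile has $t=0$ and pays everyone $0$.

No mixed profile pays all of agents 1, 2, 3 a positive amount, since the product of their payoffs is $-(t_1t_2t_3)^2\le0$. Each of these agents can gain only if the other two deviate. A profitable coalition containing one of them would thus contain all three, which is impossible. A coalition containing none of them leaves $t_1=0$, so its members get $0$. Hence the uniform profile is an SNE.

Up to sign, $1,U_1,\dots,U_n$ are distinct multilinear monomials, so they are linearly independent functions on $\{-1,1\}^n$. Thus no hyperplane contains all the payoff vectors.

Finally, draw $(s_1,s_2,s_3)$ uniformly from the six non-constant triples and set $s_i=s_1$ for $i\ge4$. This correlated strategy pays $(\frac13,\frac13,\frac13,1,\dots,1)$. So $P_{cor}(S)$ contains a positive vector, and no mixed profile attains one. $\square$

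A hyperplane does appear if one agent's action varies while the others play suitable strategies with small supports.

**Theorem 3.4.** *Let $x$ be an SNE of a finite $n$-agent game, with payoff vector $v$, and let $i\in N$. There are strategies $q_j$, $j\ne i$, each on at most $n+1$ actions of $S_j$, such that the vectors $U(a,q_{-i})$, $a\in S_i$, lie on a hyperplane through $v$.*

*Proof.* Support reduction gives strategies $q_j$ with such supports and with $U(x_i,q_{-i})=v$. The vectors $z_a=U(a,q_{-i})-v$, $a\in S_i$, satisfy $\sum_a x_i(a)z_a=0$. If they spanned $\mathbb R^n$, some $w\in\mathbb R^{S_i}$ would solve $\sum_a w_az_a=(1,\dots,1)$. For small $\varepsilon>0$, rescaling $x_i+\varepsilon w$ would then give a strategy $p$ with $U(p,q_{-i})>v$, contrary to efficiency. $\square$

## 4 Smoothed complexity of SNE finding

The $n$-agent conclusions of [Gatti et al., 2013a] on generic and perturbed games rest on the statement just refuted. This section derives them from Theorems 3.1 and 3.4 instead.

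Perturb every payoff entry independently, either uniformly in $[-\sigma,\sigma]$ or by a Gaussian of standard deviation $\sigma>0$. A problem is in smoothed-$\mathcal P$ if some algorithm solves every instance and, for every initial game, has expected running time on the perturbed game bounded by one polynomial in $m$ and $1/\sigma$. The perturbed payoffs are real numbers, so we count exact arithmetic operations and comparisons. The only property of the perturbations that we use is that a *null* set of games, meaning one of Lebesgue measure zero, has probability zero.

We need a standard dimension count.

**Lemma 4.1.** *Consider $k$ linear equations in $u\in\mathbb R^D$ whose coefficients and right-hand sides are polynomials in $\theta\in\mathbb R^d$, where $k>d$. The set of $u$ that solve the system for some $\theta$ at which the coefficient matrix has rank $k$ is null.*

*Proof.* Fix $k$ columns of the matrix. On the open set of $\theta$ where they are independent, Cramer's rule expresses $k$ coordinates of a solution as smooth functions of $\theta$ and the other $D-k$ coordinates. These solutions lie in a smooth image of an open set of dimension $d+D-k<D$, and such an image is null. There are finitely many choices of columns. $\square$

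The next theorem is known [Dubey, 1986; Braggion et al., 2015, Theorem 4.1]. Like Braggion et al., we prove it by counting equations.

**Theorem 4.2.** *For any finite sets of agents and actions, the games that have a non-pure SNE form a null set.*

*Proof.* Let $x$ be a non-pure SNE with support profile $S$ and payoff vector $v$. If only one agent randomizes, then by (1) two of her payoff entries are equal, and such games form a null set.

Suppose that two agents $i$ and $j$ randomize. Fix $b_\ell\in S_\ell$ for each $\ell\in N$. Profiles with support $S$ are described by $d=\sum_\ell(|S_\ell|-1)$ parameters, and (1) gives $d$ linear equations in the entries of $U$:

$$U_\ell(a,x_{-\ell})-U_\ell(b_\ell,x_{-\ell})=0\qquad(\ell\in N,\ a\in S_\ell\setminus\{b_\ell\}). \tag{3}$$

When the other agents are held at $x$, the pair $(x_i,x_j)$ is an SNE of the resulting 2-agent game, so Theorem 3.1 applies. After exchanging $i$ and $j$ if necessary, the line is not vertical. Thus $U_j-v_j=r(U_i-v_i)$ on $S_i\times S_j$ in that game. Averaging over $x_j$ and using (1) gives $U_j(a,x_{-i})=v_j$ for all $a\in S_i$. For a fixed $c\in S_i\setminus\{b_i\}$ we get one more equation:

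$$U_j(c,x_{-i})-U_j(b_i,x_{-i})=0. \tag{4}$$

To see that (3) and (4) have rank $d+1$, evaluate their left-hand sides on the utilities $U_\ell(s)=\varphi_\ell(s_\ell)$ for $\ell\ne j$ and $U_j(s)=\varphi_j(s_j)+\psi(s_i)$. The values are $\varphi_\ell(a)-\varphi_\ell(b_\ell)$ and $\psi(c)-\psi(b_i)$, which can be prescribed freely. Lemma 4.1 now applies to each of the finitely many choices of $S,i,j$. $\square$

Theorem 4.2 does not by itself give an algorithm that is always correct, since the algorithm must be able to tell when it may skip the large supports. Theorem 3.4 supplies a test.

To carry out the test and the search we use real quantifier elimination [Basu et al., 1996], in the following form. There is an algorithm that takes a first-order formula over the reals, decides whether the set it defines is empty, and otherwise returns a point of that set in an exact algebraic encoding. If the number of variables and the degrees are bounded by constants, its number of arithmetic operations and comparisons is polynomial in the length of the formula.

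**Theorem 4.3.** *For every fixed $n$, finding an SNE of an $n$-agent game, or reporting that none exists, is in smoothed-$\mathcal P$ in the model of exact real arithmetic.*

*Proof.* Call a game *flat* if there are an agent $i$, a set $T_i$ of $n^2+1$ of her actions, and strategies $q_j$ on sets $T_j$ of at most $n+1$ actions ($j\ne i$), such that the vectors $U(a,q_{-i})$, $a\in T_i$, lie on a hyperplane.

> **Algorithm 1**
>
> 1. If the game is flat, set $K\leftarrow m$. Otherwise set $K\leftarrow n^2$.
> 2. For all nonempty $B_1\subseteq A_1,\dots,B_n\subseteq A_n$ of size at most $K$: if there is an SNE with $S_i\subseteq B_i$ for all $i$, return one.
> 3. Return "no SNE".

*The algorithm is correct.* By Theorem 3.4, a game that has an SNE with some $|S_i|>n^2$ is flat.

*Flat games form a null set.* Fix $i$ and the sets $T_1,\dots,T_n$. Every hyperplane can be written, for some $h\in N$, as $z_h-\sum_{\ell\ne h}\lambda_\ell z_\ell=\mu$. Fix $h$ as well. Flatness then reads

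$$U_h(a,q_{-i})-\sum_{\ell\ne h}\lambda_\ell U_\ell(a,q_{-i})=\mu\qquad(a\in T_i). \tag{5}$$

These are $n^2+1$ linear equations in the entries of $U$. Their left-hand sides are nonzero and involve disjoint sets of entries, so the system has full rank. The parameters $\lambda,\mu,q_{-i}$ number at most $n+(n-1)n=n^2$. Lemma 4.1 applies to each of the finitely many choices made.

*The running time is polynomial on games that are not flat.* Step 1 decides whether (5) has a solution $\lambda,\mu,q_{-i}$, for polynomially many choices of $i,h,T_1,\dots,T_n$. Each question has a bounded number of variables and degree at most $n$.

With $K=n^2$, Step 2 has polynomially many iterations. By support reduction, a coalition that has a profitable deviation has one in which each member uses at most $n+1$ actions. So $x$ is an SNE exactly when, for every coalition $C$ and all sets $R_j\subseteq A_j$ ($j\in C$) of at most $n+1$ actions,

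$$\text{all strategies }q_C\text{ on these sets satisfy}\quad\bigvee_{j\in C}\ U_j(q_C,x_{-C})\le U_j(x).$$

There are polynomially many such conditions, each of degree at most $n$. They can share the same $n(n+1)$ universally quantified variables, and $x$ needs at most $n^3$ variables. Each iteration therefore takes polynomial time.

The algorithm terminates on every game, and the perturbed game is flat with probability zero. The expected running time is thus polynomial in $m$, with a bound independent of $\sigma$ and of the initial game. $\square$

## 5 Conclusions and future research

With two agents, the alignment of payoffs on the support of an SNE has a short explanation. Near the equilibrium there is an open set on which neither agent can change the ratio of the two agents' gains, unless one gain is identically zero. The ratio is therefore constant there, and bilinearity extends this to the whole support. With three or more agents, the payoffs on the support need not lie on a hyperplane. Still, SNEs are generically pure, and for a fixed number of agents they can be found in smoothed polynomial time with exact real arithmetic.

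Two questions are left for further work. One is to describe the games with three or more agents that have a full-support SNE. The other is to determine how many bits of perturbation suffice for a finite-precision version of Theorem 4.3.
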